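# Convergence and Regret of Online Learning for RBF Networks With Unobserved Weight Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ho, Leung, and Sum showed that injecting multiplicative node noise makes a radial basis function (RBF) network noise tolerant, whereas injecting multiplicative weight noise does not. The two algorithms produce the same noisy output, but the first one also reads the noise. This paper asks whether reading the noise is necessary when its covariance is unknown. For Gaussian basis functions, the answer depends on the additive structure of the centers. Suppose that the pairs of possibly correlated nodes have distinct midpoints (a Sidon condition) and that there are enough generic training inputs. Then one correction term makes weight noise injection converge almost surely to the optimal noise tolerant weights, with regret $O(\log T)$. If two midpoints coincide, then any algorithm that sees only the output has regret $o(\sqrt T)$ on at most a null set of Gaussian noise laws. The Freiman dimension of the centers determines how many directions are hidden from such an algorithm. Both rates follow from one formula, which gives the minimax regret up to constants at every horizon. On a regular grid, correlation between nearest neighbors costs $\log T$, and correlation over two grid steps costs $\sqrt T$.**

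***Index Terms*—Convergence, fault tolerance, Freiman dimension, RBF networks, regret, Sidon sets.**

## I. Introduction

Weights stored in analog hardware fluctuate, and training with noisy weights is a long-standing remedy [11]. Under multiplicative noise $\mathbf b_t$, an RBF network with basis functions $\Phi=(\phi_1,\dots,\phi_M)^T$ has the output

$$o_t=\sum_{i=1}^M(1+b_{i,t})\,w_{i,t}\,\phi_i(\mathbf x_t).\tag{1}$$

Ho, Leung, and Sum [9] analyzed six fault/noise injection algorithms. Two of them are driven by (1). With $\circ$ denoting the entrywise product, they are

$$\mathbf w_{t+1}=\mathbf w_t+\mu_t(y_t-o_t)\,\Phi(\mathbf x_t),\tag{2}$$

$$\mathbf w_{t+1}=\mathbf w_t+\mu_t(y_t-o_t)\,(\mathbf 1+\mathbf b_t)\circ\Phi(\mathbf x_t).\tag{3}$$

Weight noise injection (2) converges to the least squares weights and gains no tolerance. Node noise injection (3) converges to the weights that are best under noise. However, if the noise comes from the device and only the output can be measured, then (2) can be run and (3) cannot. We call an algorithm *blind* if it sees $o_t$ but not $\mathbf b_t$. Can some other blind algorithm do as well as (3)?

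Explicit regularizers [2], [8], [15] do not answer this question, because they require the noise statistics. Weight perturbation methods [10], [14] are blind, but they keep disturbing the network. For general quadratic objectives, their accumulated excess error, or regret, is of order $\sqrt T$ up to logarithms, and this order is unavoidable [1], [12]. The regret of (3) is $O(\log T)$. These general bounds do not say which rate holds for a given network.

The obstruction already appears with three equally spaced centers. There $\phi_1\phi_3$ is a constant multiple of $\phi_2^2$. At fixed weights, extra variance in node 2 therefore looks exactly like extra covariance between nodes 1 and 3, although the two call for different corrections.

This paper has three goals:

1. to identify all directions that are hidden in this way;
2. to repair (2) when there are none, and to show that no such repair exists otherwise;
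3. to determine the minimax regret of blind learning, including the crossover between the two rates.

The alternative between $\log T$ and $\sqrt T$ is known in dynamic pricing [4] and adaptive control [5], [13], [17]. From those works we borrow the idea of moving the unknown parameter in a direction that the optimal action cannot detect. Our estimator is of the type used in linear bandits [6]. To our knowledge, the question, the additive criterion, and the regret formula are new.

Section II defines the model and the algorithms. Section III proves the main results. Section IV compares blind learning with node noise injection, and Section V concludes.

## II. Blind Noise-Injection-Based Learning

Let $\mathcal D=\{(\mathbf x_k,y_k)\}_{k=1}^N\subset\mathbb R^n\times\mathbb R$ be the training set. The basis functions are

$$\phi_i(\mathbf x)=\exp(-\|\mathbf x-\mathbf c_i\|^2/\sigma),\qquad i=1,\dots,M,$$

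with fixed distinct centers. An overbar denotes the average over $\mathcal D$, and we put $\mathbf H=\overline{\Phi\Phi^T}$ and $Y=\overline{y\Phi}$. The symbol $\oslash$ denotes entrywise division. Matrices carry the Frobenius norm and inner product.

### A. Noise Model and Regret

Let $\mathcal E$ be the set of unordered pairs of nodes whose noise may be correlated. It contains every pair $\{i,i\}$. Let $\mathcal S$ be the space of symmetric matrices supported on $\mathcal E$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The vectors $\mathbf b_t$ are i.i.d., with mean zero and unknown covariance $C\in\mathcal S$.

A blind algorithm knows $\mathcal D$, $\Phi$, and $\mathcal E$. At step $t$, it loads a vector $\mathbf w_t$, which may depend on all past observations and on internal randomness. A uniform sample $(\mathbf x_t,y_t)$ from $\mathcal D$ and the noise $\mathbf b_t$ are then drawn independently. The algorithm observes $(\mathbf x_t,y_t,o_t)$.

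The mean square error of the noisy network is

$$J_C(\mathbf w)=\overline{(y-\Phi^T\mathbf w)^2}+\mathbf w^T(C\circ\mathbf H)\mathbf w .$$

Put $A_C=\mathbf H+C\circ\mathbf H$. By the Schur product theorem, $A_C\succeq\mathbf H$. For nonsingular $\mathbf H$, the minimizer of $J_C$ is $\mathbf w_C^*=A_C^{-1}Y$, and the regret is

$$R_T=\sum_{t=1}^T\mathbb E\,[J_C(\mathbf w_t)-J_C(\mathbf w_C^*)]=\sum_{t=1}^T\mathbb E\,(\mathbf w_t-\mathbf w_C^*)^TA_C(\mathbf w_t-\mathbf w_C^*).\tag{4}$$

We write $R_T(C)$ when the noise is $\mathcal N(0,C)$.

The quantitative results use the following conditions, for a known $\gamma\in(0,1)$.

- A1) $\mathbf H\succeq\gamma I$, $\phi_i(\mathbf x_k)\ge\gamma$, and $|y_k|\le1/\gamma$ for all $i,k$.
- A2) Every entry of $\mathbf w_C^*$ has absolute value in $[\gamma,1/\gamma]$.
- A3) $\mathbb E\|\mathbf b_t\|^4\le1/\gamma$.

They hold for some $\gamma$ whenever $\mathbf H$ is nonsingular, the fourth moment is finite, and $\mathbf w_C^*$ has no zero entry. The last property is generic, by Lemma 3 in the Appendix. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $M$ and $\gamma$.

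### B. Hidden Directions

Define $\mathcal B:\mathcal S\to\mathbb R^M$ by $\mathcal BU=(U\circ\mathbf H)\mathbf 1$. Suppose that $\mathbf w$ is loaded and has no zero entry, and put $V=C\circ\mathbf w\mathbf w^T$. Then

$$\operatorname{Var}(o\mid\mathbf x)=\Phi(\mathbf x)^TV\Phi(\mathbf x),\qquad (C\circ\mathbf H)\mathbf w=(\mathcal BV)\oslash\mathbf w.\tag{5}$$

The first quantity can be measured. The second is the term missing from the mean of (2).

For $\epsilon\ge0$, let $\Psi=(\mathbf 1+\sqrt\epsilon\,\boldsymbol\zeta)\circ\Phi(\mathbf x)$, where $\mathbf x$ is a uniform training input and $\boldsymbol\zeta$ is an independent uniform vector in $\{-1,1\}^M$. Define a positive semidefinite operator on $\mathcal S$ by

$$\mathcal G_\epsilon U=\mathbb E\,[(\Psi^TU\Psi)\,\Pi(\Psi\Psi^T)].$$

The kernel of $\mathcal G_0$ consists of the matrices $U\in\mathcal S$ for which $\Phi^TU\Phi$ vanishes at every training input. We call

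$$\mathcal Z=\mathcal B(\ker\mathcal G_0)$$

the *hidden space*.

For a unit matrix $U\in\mathcal S$, meaning $\|U\|=1$, put

$$\beta(U)=\|\mathcal BU\|,\qquad\lambda(U)=\overline{(\Phi^TU\Phi)^2},\qquad \rho_t(U)=\min\left\{\frac{\beta(U)}{\sqrt t},\frac{\beta(U)^2}{\lambda(U)\,t}\right\}.$$

The second entry of the minimum is omitted if $\lambda(U)=0$. Fix an orthonormal eigenbasis $(U_j)$ of $\mathcal G_0$, write $\beta_j=\beta(U_j)$ and $\lambda_j=\lambda(U_j)$, and define

$$\eta_t=\max_j\rho_t(U_j).\tag{6}$$

This sequence can be computed before training.

We have $\beta_j\le\sqrt M$ and $\lambda_j\le M^2$. Under A1), also $\sum_j\beta_j^2\ge\beta(I/\sqrt M)^2\ge\gamma^2$. It follows that

$$t\eta_t\text{ is nondecreasing},\qquad t^{-1}\lesssim\eta_t\lesssim t^{-1/2}.\tag{7}$$

For a fixed network, $\eta_t=\Theta(1/t)$ if $\mathcal Z=\{0\}$, and $\eta_t=\Theta(t^{-1/2})$ otherwise.

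### C. Corrected Weight Noise Injection

The algorithm stores a vector $\mathbf u_t$, starting from $\mathbf u_1=0$. Step $t$ has three parts.

1. *Lift small entries.* Let $\ell_t=\gamma^2\|\mathbf u_t\|_\infty/2$. If $|u_{i,t}|\ge\ell_t$, set $v_{i,t}=u_{i,t}$. Otherwise draw $v_{i,t}\in\{-\ell_t,\ell_t\}$ with mean $u_{i,t}$.
2. *Load the weights.* With fresh random signs $\boldsymbol\zeta_t$, let $\mathbf z_t=\mathbf 1+\sqrt{\epsilon_t}\,\boldsymbol\zeta_t$. Load $\mathbf w_t=\mathbf z_t\circ\mathbf v_t$.
3. *Update.* With $\Psi_t=\mathbf z_t\circ\Phi(\mathbf x_t)$, set

$$\mathbf r_t=(o_t-\Phi(\mathbf x_t)^T\mathbf w_t)^2\,\big[\mathcal B\,\mathcal G_{\epsilon_t}^{+}\,\Pi(\Psi_t\Psi_t^T)\big]\oslash\mathbf v_t,$$

$$\mathbf u_{t+1}=\mathbf u_t+\mu_t\mathbf F_t,\qquad \mathbf F_t=(y_t-o_t)\Phi(\mathbf x_t)-\mathbf r_t.\tag{8}$$

Here $^+$ denotes the pseudoinverse, and $\mathbf r_t=0$ if $\mathbf u_t=0$. The *passive* version has $\epsilon_t=0$, and the *dithered* version has $\epsilon_t=\eta_t$. In the passive version, the bracket can be tabulated once for each training input, so a step costs $O(M)$ operations, as in (2).

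## III. Main Results

As in [9], we use the following theorem.

*Theorem 1 (Gladyshev [7]):* Let $\mathbf u_{t+1}=\mathbf u_t+\mu_t\mathbf F(\mathbf u_t,\omega_t)$ with i.i.d. $\omega_t$, and let $h(\mathbf u)=\mathbb E\,\mathbf F(\mathbf u,\omega)$ vanish at $\mathbf w^*$. Assume the following.

- C1) $\mu_t\ge0$, $\sum\mu_t=\infty$, and $\sum\mu_t^2<\infty$.
- C2) $\sup_{\delta<\|\mathbf u-\mathbf w^*\|<1/\delta}(\mathbf u-\mathbf w^*)^Th(\mathbf u)<0$ for all $\delta\in(0,1)$.
- C3) $\mathbb E\|\mathbf F(\mathbf u,\omega)\|^2\le K(1+\|\mathbf u\|^2)$ for some $K$.

Then $\mathbf u_t\to\mathbf w^*$ with probability one.

### A. The Hidden Space

For $p=\{i,j\}\in\mathcal E$, let $\mathbf m_p=(\mathbf c_i+\mathbf c_j)/2$ and $\chi_p=\mathbf e_i+\mathbf e_j$, where the $\mathbf e_i$ are the coordinate vectors of $\mathbb R^M$. The *Sidon condition* says that the midpoints $\mathbf m_p$, $p\in\mathcal E$, are distinct. Define

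$$\mathcal F=\{\mathbf f\in\mathbb R^M:\ \chi_p^T\mathbf f=\chi_{p'}^T\mathbf f\text{ whenever }\mathbf m_p=\mathbf m_{p'}\}.$$

The Sidon condition is equivalent to $\mathcal F=\mathbb R^M$. When $\mathcal E$ contains all pairs, it says that the centers form a Sidon set. In that case of unrestricted correlation, $\mathcal F$ is the space of real Freiman homomorphisms of the centers, and $\dim\mathcal F-1$ is their Freiman dimension [16].

*Theorem 2:* Let $q$ be the number of distinct midpoints.

a) For every training set, $\mathcal Z\supseteq\mathcal F^\perp$.

b) If $N\ge q$, then $\mathcal Z=\mathcal F^\perp$ for almost every $(\mathbf x_1,\dots,\mathbf x_N)$.

c) If $N<q$, then $\mathcal Z\ne\{0\}$ for almost every $(\mathbf x_1,\dots,\mathbf x_N)$.

Hence, for almost every choice of inputs, $\mathcal Z=\{0\}$ if and only if the Sidon condition holds and $N\ge|\mathcal E|$.

*Proof:* For $p=\{i,j\}$, the Gaussian product rule [3] gives $\phi_i\phi_j=\kappa_pg_p$, where

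$$\kappa_p=e^{-\|\mathbf c_i-\mathbf c_j\|^2/(2\sigma)},\qquad g_p(\mathbf x)=e^{-2\|\mathbf x-\mathbf m_p\|^2/\sigma}.$$

The matrices $S_p=(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)/(2\kappa_p)$ form a basis of $\mathcal S$, and

$$\Phi^TS_p\Phi=g_p,\qquad \mathcal BS_p=\tfrac12\,\overline{g_p}\,\chi_p.\tag{9}$$

Let $\mathcal S_0$ be the span of the differences $S_p-S_{p'}$ with $\mathbf m_p=\mathbf m_{p'}$. By (9), $\mathcal S_0\subseteq\ker\mathcal G_0$ and $\mathcal B\mathcal S_0=\mathcal F^\perp$. This proves a).

Choose one pair for each midpoint, and a vector $\mathbf a\neq0$ that separates the midpoints. Number these pairs so that $\mathbf a^T\mathbf m_{p_1}<\dots<\mathbf a^T\mathbf m_{p_q}$. Let $P$ be the $N\times q$ matrix with entries $g_{p_j}(\mathbf x_k)$. At the special inputs $\mathbf x_k=(k-1)s\mathbf a$, with $s>0$,

$$P_{kj}=e^{-2\|\mathbf x_k\|^2/\sigma}\,g_{p_j}(0)\,\tau_j^{\,k-1},\qquad \tau_j=e^{4s\,\mathbf a^T\mathbf m_{p_j}/\sigma}.$$

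This is a rescaled Vandermonde matrix, so it has full rank. The minors of $P$ are analytic in the inputs, so $P$ has full rank almost everywhere. If $N\ge q$, full rank gives $\ker\mathcal G_0=\mathcal S_0$. This proves b).

For c), let $P^{(j)}$ consist of the first $N+1$ columns of $P$, with column $j$ removed. The matrix

$$U=\sum_{j=1}^{N+1}(-1)^j\det(P^{(j)})\,S_{p_j}$$

lies in $\ker\mathcal G_0$, and $\mathcal BU$ is analytic in the inputs. It therefore suffices to find one choice of inputs with $\mathcal BU\ne0$.

At the special inputs, Lagrange interpolation shows that $U$ is a nonzero multiple of

$$U'=\sum_{j=1}^{N+1}\frac{\alpha_j}{\alpha_1}\frac{S_{p_j}}{g_{p_j}(0)},\qquad \alpha_j=\prod_{l\le N+1,\ l\ne j}(\tau_j-\tau_l)^{-1}.$$

Let $s\to\infty$. Then $\tau_{j+1}/\tau_j\to\infty$, so $\alpha_2/\alpha_1\to-1$ and $\alpha_j/\alpha_1\to0$ for $j\ge3$. Also $\overline{g_p}\to g_p(0)/N$. By (9),

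$$\mathcal BU'\to(\chi_{p_1}-\chi_{p_2})/(2N)\ne0 .$$

This proves c). Q.E.D.

### B. Passive Learning Without Hidden Directions

*Theorem 3:* Suppose that A1) and C1) hold, that $\mathcal Z=\{0\}$, and that the noise has a finite fourth moment. For the passive version of (8), $\mathbf u_t$ converges with probability one to

$$\mathbf w_C^*=(\mathbf H+C\circ\mathbf H)^{-1}Y,$$

and the objective function being minimized is $J_C$. If A2) and A3) also hold and $\mu_t=1/(\gamma t)$, then $R_T=O(\log T)$.

*Proof:* Let $\omega_t$ collect the sample, the noise, and $M$ uniform variables used for lifting. By Lemma 1a) in the Appendix,

$$h(\mathbf u)=-A_C(\mathbf u-\mathbf w_C^*)=-\tfrac12\nabla J_C(\mathbf u).$$

Since $A_C\succeq\gamma I$, condition C2) holds. Lemma 1b) gives C3), so Theorem 1 applies.

For $\mu_t=1/(\gamma t)$, Lemma 2 with $\delta_t=1/t$ gives $\mathbb E\|\mathbf u_t-\mathbf w_C^*\|^2=O(1/t)$. Lemma 1c) transfers this bound to $\mathbf w_t$, and summing in (4) completes the proof. Q.E.D.

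Under A2), no entry is lifted near $\mathbf w_C^*$. The algorithm thus eventually loads exactly the weights that it stores.

### C. Passive Learning With Hidden Directions

Consider any blind rule $\mathbf w_{t+1}=\mathbf w_t+\mu_t\mathbf F(\mathbf x_t,y_t,\mathbf w_t,o_t)$ with integrable updates. Let $h_C(\mathbf w)$ be its mean update under $\mathcal N(0,C)$ noise.

*Theorem 4:* Let $\mathbf H$ be nonsingular, and let $\mathcal O\subset\mathcal S$ be an open set of positive definite matrices. Suppose that $h_C(\mathbf w_C^*)=0$ for all $C\in\mathcal O$. If $C\in\mathcal O$ and $\mathbf w_C^*$ has no zero entry, then $h_C$ vanishes on a manifold through $\mathbf w_C^*$ of dimension

$$\dim\mathcal Z\ge M-\dim\mathcal F.$$

*Proof:* The map $\Gamma(\mathbf w)=\mathbf w\circ(Y-A_C\mathbf w)$ vanishes at $\mathbf w_C^*$. Its Jacobian there is $-\operatorname{diag}(\mathbf w_C^*)A_C$, which is invertible. Hence $\Gamma^{-1}(\mathcal Z)$ is, near $\mathbf w_C^*$, a manifold of dimension $\dim\mathcal Z$.

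For $\mathbf w$ on this manifold, let $U\in\ker\mathcal G_0$ be the solution of $\mathcal BU=\Gamma(\mathbf w)$ with least norm, and put $C'=C+U\oslash\mathbf w\mathbf w^T$. If $\mathbf w$ is close to $\mathbf w_C^*$, then $C'\in\mathcal O$.

The second identity in (5) gives $A_{C'}\mathbf w=Y$, so $\mathbf w=\mathbf w_{C'}^*$. The first identity shows that, when $\mathbf w$ is loaded, $(\mathbf x,y,o)$ has the same law under $C$ and $C'$. Therefore $h_C(\mathbf w)=h_{C'}(\mathbf w)=0$. Q.E.D.

Thus, if $\mathcal Z\ne\{0\}$, no such rule can have the optimal weights as an isolated equilibrium throughout $\mathcal O$.

### D. Dithered Learning

*Theorem 5:* Assume A1)–A3). For the dithered version of (8) with $\mu_t=1/(\gamma t)$, the vector $\mathbf w_t$ converges to $\mathbf w_C^*$ with probability one, and

$$R_T\lesssim\sum_{t=1}^T\eta_t\qquad\text{for all }T\ge1.$$

*Proof:* Let $0<\epsilon\lesssim1$. Expand $\Psi^TU\Psi$ in the orthonormal functions $1$, $\zeta_i$, and $\zeta_i\zeta_j$ with $i<j$. Keeping the terms of degree zero and one gives

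$$\langle U,\mathcal G_\epsilon U\rangle\ge\overline{\Big(\Phi^TU\Phi+\epsilon\sum\nolimits_iU_{ii}\phi_i^2\Big)^2}+4\epsilon\,\overline{\sum\nolimits_i\phi_i^2\,(U\Phi)_i^2}.$$

By A1), the second term is at least $4\epsilon\gamma^2\operatorname{tr}(U\mathbf HU)\ge4\epsilon\gamma^3\|U\|^2$. The first term gives

$$\langle U,\mathcal G_0U\rangle\le2\langle U,\mathcal G_\epsilon U\rangle+2M\epsilon^2\|U\|^2.$$

Together these bounds yield $\langle U,(\mathcal G_0+\epsilon I)U\rangle\lesssim\langle U,\mathcal G_\epsilon U\rangle$. Thus $\mathcal G_\epsilon$ is invertible, and

$$\operatorname{tr}(\mathcal B\mathcal G_{\eta_t}^{-1}\mathcal B^*)\lesssim\sum_j\frac{\beta_j^2}{\lambda_j+\eta_t}\le|\mathcal E|\,t\eta_t.\tag{10}$$

The last inequality holds because, by (6), each $j$ satisfies $\beta_j^2\le t\eta_t^2$ or $\beta_j^2\le t\eta_t\lambda_j$.

By Lemma 1, (7), and (10), the hypotheses of Lemma 2 hold with $\delta_t=\eta_t$ and $L\lesssim1$. Hence $\mathbf u_t\to\mathbf w_C^*$ almost surely, and $\mathbb E\|\mathbf u_t-\mathbf w_C^*\|^2\lesssim\eta_t$. By Lemma 1c), both statements hold for $\mathbf w_t$. Since $\|A_C\|\lesssim1$, the regret bound follows from (4). Q.E.D.

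### E. Lower Bounds for All Blind Algorithms

*Theorem 6:* Assume A1). Let $\mathcal C\subset\mathcal S$ be a closed ball of radius $\gamma$. Suppose that every $C\in\mathcal C$ satisfies $C\succeq\gamma I$, and that A2) and A3) hold for $\mathcal N(0,C)$. Then, for every blind algorithm, every $U\in\mathcal S$ with $\|U\|=1$, and every $T\ge1$,

$$\sup_{C\in\mathcal C}R_T(C)\gtrsim\sum_{t=1}^T\rho_t(U).\tag{11}$$

Consequently,

$$\boxed{\ \inf_{\text{blind algorithms}}\ \sup_{C\in\mathcal C}R_T(C)\ \asymp\ \sum_{t=1}^T\eta_t\ }\tag{12}$$

For small enough $\gamma$, such a ball exists around every $C_0\succ0$ in $\mathcal S$ whose optimal weights are all nonzero.

*Proof:* Write $\beta=\beta(U)$ and $\lambda=\lambda(U)$, and let $C_0$ be the center of $\mathcal C$.

*Step 1: a curve of covariances.* Solve

$$\dot C(\theta)=U\oslash\mathbf w^*_\theta\mathbf w_\theta^{*T},\qquad C(0)=C_0,\qquad \mathbf w^*_\theta:=\mathbf w^*_{C(\theta)}.\tag{13}$$

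The right side is smooth and has norm at most $\gamma^{-2}$ on $\mathcal C$. The curve therefore stays in $\mathcal C$ for $0\le\theta\le\gamma^3$. Differentiating $A_{C(\theta)}\mathbf w^*_\theta=Y$ and using (5) gives

$$\dot{\mathbf w}^*_\theta=-D_\theta\,\mathcal BU,\qquad D_\theta=A_{C(\theta)}^{-1}\operatorname{diag}(\mathbf w^*_\theta)^{-1}.$$

The norms of $D_\theta$, $D_\theta^{-1}$, and $\dot D_\theta$ are $\lesssim1$. Choose $\theta_0\asymp1$, with $2\theta_0\le\gamma^3$, such that $\|D_\theta-D_0\|\le1/(2\|D_0^{-1}\|)$ on $[0,2\theta_0]$. For $\theta,s\in[0,\theta_0]$, put $\Delta=C(\theta+s)-C(\theta)$. Integrating first $\dot{\mathbf w}^*$ and then (13) gives

$$\|\mathbf w^*_{\theta+s}-\mathbf w^*_\theta\|\asymp\beta s,\qquad \|\Delta-s\,U\oslash\mathbf w^*_\theta\mathbf w_\theta^{*T}\|\lesssim\beta s^2.\tag{14}$$

*Step 2: information in the observations.* Suppose that $\mathbf w$ is loaded, and put $\mathbf a=\mathbf w\circ\Phi(\mathbf x)$. Given the sample, $o$ is normal with mean $\Phi^T\mathbf w$ and variance $\mathbf a^TC\mathbf a\asymp\|\mathbf a\|^2$. The Kullback–Leibler divergence between its laws under $C(\theta)$ and $C(\theta+s)$ is zero if $\mathbf a=0$, and otherwise satisfies

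$$\mathrm{KL}\lesssim(\mathbf a^T\Delta\mathbf a)^2/\|\mathbf a\|^4.\tag{15}$$

Let $d=\|\mathbf w-\mathbf w^*_\theta\|$. If $d\ge\gamma/2$, the right side of (15) is $\lesssim s^2\lesssim s^2d^2$. If $d<\gamma/2$, then $\|\mathbf a\|\asymp1$, and (14) gives

$$|\mathbf a^T\Delta\mathbf a-s\,\Phi^TU\Phi|\lesssim sd+\beta s^2.$$

In both cases, the average of (15) over the sample is $\lesssim s^2(\lambda+d^2+\beta^2s^2)$.

Let $\mathrm{KL}_t$ be the divergence between the two laws of the history up to the choice of $\mathbf w_t$. By the chain rule, (4), and $A_C\succeq\gamma I$,

$$\mathrm{KL}_t\lesssim s^2\big[(t-1)\lambda+R_T(C(\theta))+T\beta^2s^2\big],\qquad t\le T.\tag{16}$$

*Step 3: two-point bound.* If $\mathrm{KL}_t\le1/2$, Pinsker's inequality shows that the two laws of $\mathbf w_t$ share mass at least $1/2$. For any point, the squared distances to $\mathbf w^*_\theta$ and $\mathbf w^*_{\theta+s}$ sum to at least $\frac12\|\mathbf w^*_{\theta+s}-\mathbf w^*_\theta\|^2$. Hence, by (14),

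$$\mathbb E_\theta\|\mathbf w_t-\mathbf w^*_\theta\|^2+\mathbb E_{\theta+s}\|\mathbf w_t-\mathbf w^*_{\theta+s}\|^2\gtrsim\beta^2s^2.\tag{17}$$

*Step 4: summation.* We have $\mathrm{KL}_1=0$. Applying (17) with $t=1$, $s=\theta_0$, and the matrix $I/\sqrt M$ in place of $U$ shows that $\sup_{\mathcal C}R_T\gtrsim1$.

Put $\Lambda=\beta\sqrt T$. Since $\sum_{t\le T}\rho_t(U)\le2\Lambda$, inequality (11) holds if $\Lambda\le1$ or if $\sup_{\mathcal C}R_T\ge\Lambda$. In the remaining case, take

$$s_t^2=\frac{\nu}{\Lambda+(t-1)\lambda},\qquad 0<\nu\le\theta_0^2 .$$

By (16), $\mathrm{KL}_t\lesssim\nu+\nu^2$. So (17) holds with $s=s_t$ for all $\theta\in[0,\theta_0]$, provided that $\nu\asymp1$ is small enough. Integrate (17) over $\theta$ and sum over $t$. The resulting left side is at most $(2/\gamma)\int_0^{2\theta_0}R_T(C(\theta))\,d\theta$. Therefore

$$\sup_{\mathcal C}R_T\gtrsim\sum_{t=1}^T\frac{\beta^2}{\Lambda+(t-1)\lambda}\ge\int_0^T\frac{\beta^2\,d\tau}{\Lambda+\lambda\tau}=\frac12\int_0^T\frac{\beta^2\,dt}{\beta\sqrt t+\lambda t}\ge\frac14\sum_{t=1}^T\rho_t(U),$$

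where the equality uses $\tau=\sqrt{Tt}$. This proves (11).

Finally, $\eta_t\le\sum_j\rho_t(U_j)$. Applying (11) to each $U_j$ and using Theorem 5 gives (12). Q.E.D.

The slow rate is typical, and is not caused by a few exceptional covariances.

*Theorem 7:* Let $\mathbf H$ be nonsingular, $Y\ne0$, and $\mathcal Z\ne\{0\}$. For every blind algorithm,

$$\limsup_{T\to\infty}R_T(C)/\sqrt T>0$$

for Lebesgue-almost every positive definite $C\in\mathcal S$.

*Proof:* Suppose not. By Lemma 3 and Egorov's theorem, there is a compact set $\mathcal K$ of positive measure, consisting of positive definite matrices whose optimal weights are all nonzero, on which $R_T/\sqrt T\to0$ uniformly. By compactness, one value of $\gamma$ satisfies the hypotheses of Theorem 6 for all centers $C_0\in\mathcal K$.

Choose $U\in\ker\mathcal G_0$ with $\|U\|=1$ and $\beta>0$, and let $\Xi_s$ be the flow of (13). As $s\to0$, $\Xi_s$ tends to the identity in $C^1$ near $\mathcal K$. Take an open set $\mathcal V\supset\mathcal K$ of measure less than $\frac32|\mathcal K|$. For all small $s$, the set $\Xi_s\mathcal K$ lies in $\mathcal V$ and has measure greater than $\frac12|\mathcal K|$. It therefore meets $\mathcal K$.

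For a small fixed $\nu>0$ and large $T$, put $s=\nu T^{-1/4}$ and choose $C_0\in\mathcal K$ with $\Xi_sC_0\in\mathcal K$. Since $\lambda=0$, (16) gives $\mathrm{KL}_t\le1/2$ for all $t\le T$. Summing (17) at $\theta=0$ gives

$$R_T(C_0)+R_T(\Xi_sC_0)\gtrsim\beta^2\nu^2\sqrt T.$$

This contradicts the uniform convergence on $\mathcal K$. Q.E.D.

## IV. Blind Learning Versus Node Noise Injection

Table I lists the worst-case regret over the ball $\mathcal C$, with $\mu_t=1/(\gamma t)$. The mean updates of (2) and (3) are $Y-\mathbf H\mathbf w$ and $Y-A_C\mathbf w$, so their rows follow from Lemma 2 with $\delta_t=1/t$. The limit $\mathbf H^{-1}Y$ of (2) differs from $\mathbf w_C^*$ because $C\circ\mathbf H\succ0$.

**TABLE I. Objective Functions and Regret**

| Algorithm | Observes | Objective function | Regret |
|---|---|---|---|
| Weight noise injection (2) | output | noise-free error | $\Theta(T)$ |
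| Node noise injection (3) | output and noise | $J_C$ | $O(\log T)$ |
| Passive (8), $\mathcal Z=\{0\}$ | output | $J_C$ | $\Theta(\log T)$, optimal |
| Dithered (8), $\mathcal Z\ne\{0\}$ | output | $J_C$ | $\Theta(\sqrt T)$, optimal |

*Regular grids.* Let the centers form a box in $\mathbb Z^n$, up to scale, with at least three points on each side. If only nearest neighbors may be correlated, the midpoints are distinct. For $N\ge|\mathcal E|$ generic inputs, blind learning then attains $\log T$.

If all nodes within $\ell_1$-distance two may be correlated, then the pure and mixed second differences of every $\mathbf f\in\mathcal F$ vanish. So $\mathcal F$ consists of the affine functions, and at least $M-n-1$ directions are hidden. The minimax regret is then of order $\sqrt T$, however large the training set is.

*Near coincidences.* A small displacement of the centers only postpones the end of the slow regime. Suppose that distinct pairs $p,p'$ have midpoints within distance $\delta$, and let $U$ be $S_p-S_{p'}$ normalized. By A1), both $\kappa_p$ and $\overline{g_p}$ lie in $[\gamma^2,1]$ for every pair. Some node belongs to exactly one of $p$ and $p'$, so (9) gives $\beta(U)\gtrsim1$. The Lipschitz continuity of the Gaussian gives $\lambda(U)\lesssim\delta^2/\sigma$. By (11), the minimax regret is $\gtrsim\sqrt T$ for all $T\le\sigma^2/\delta^4$.

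*Finite precision.* In a Sidon set on the line, all positive differences are distinct. If the centers are 8-bit fixed-point numbers, this forces $M(M-1)/2\le255$. With unrestricted correlation, every such network with 24 or more nodes is in the $\sqrt T$ case.

*Other noise laws.* The upper bounds require only a fourth moment. Theorem 6 uses normality only through (15). By Lemma 4, it also holds near any zero-mean density that has a finite fourth moment and is bounded away from zero on some ball, with constants depending on that density. This includes bounded noise.

## V. Conclusion

We have determined when an RBF network can learn noise tolerance from its noisy output at the logarithmic rate of node noise injection. For generic inputs, this is possible exactly when the possibly correlated pairs have distinct midpoints and there are at least as many inputs as pairs. One correction term then repairs weight noise injection. Otherwise the optimal regret is of order $\sqrt T$, and formula (12) describes the transition.

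Two matters are not settled here. We have not determined how the constants in (12) grow with the number of nodes. The lower bounds also do not cover purely binary faults, for which an exact reading of the output can reveal the fault pattern.

## Appendix

We write $\mathbb E_t$ for expectation given the history before step $t$.

*Lemma 1:* Assume A1), $\epsilon_t\lesssim1$, $\ker\mathcal G_{\epsilon_t}\subseteq\ker\mathcal B$, and $\mathbb E\|\mathbf b_t\|^4<\infty$. Then (8) satisfies the following.

a) $\mathbb E_t\mathbf F_t=Y-A_C\mathbf u_t$.

b) $\mathbb E_t\|\mathbf F_t\|^2\lesssim(1+\mathbb E\|\mathbf b_t\|^4)\big(1+\operatorname{tr}(\mathcal B\mathcal G_{\epsilon_t}^+\mathcal B^*)\big)(1+\|\mathbf u_t\|^2)$.

c) Under A2), $\|\mathbf w_t-\mathbf w_C^*\|^2\lesssim\|\mathbf u_t-\mathbf w_C^*\|^2+\epsilon_t$.

*Proof:* Drop the index $t$ and write $\mathcal G=\mathcal G_\epsilon$. The case $\mathbf u=0$ is immediate, so assume $\mathbf u\ne0$.

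a) Since $\mathbb E_t\mathbf w=\mathbf u$, the term $(y-o)\Phi$ has mean $Y-\mathbf H\mathbf u$. Put

$$\xi=o-\Phi^T\mathbf w=\mathbf b^T(\mathbf v\circ\Psi),\qquad V=C\circ\mathbf v\mathbf v^T.$$

Then $\mathbb E_t[\xi^2\mid\mathbf v,\Psi]=\Psi^TV\Psi$, so $\mathbb E_t[\xi^2\,\Pi(\Psi\Psi^T)\mid\mathbf v]=\mathcal GV$. The kernel assumption gives $\mathcal B\mathcal G^+\mathcal G=\mathcal B$. By (5), $\mathbb E_t[\mathbf r\mid\mathbf v]=(C\circ\mathbf H)\mathbf v$, and $\mathbb E_t\mathbf v=\mathbf u$.

b) Every $|v_i|$ lies between $\gamma^2\|\mathbf u\|_\infty/2$ and $\|\mathbf u\|_\infty$, and $\|\Psi\|\lesssim1$. Hence

$$\mathbb E_t\|\mathbf r\|^2\lesssim\mathbb E\|\mathbf b\|^4\,\|\mathbf u\|^2\;\mathbb E\|\mathcal B\mathcal G^+\Pi(\Psi\Psi^T)\|^2 .$$

The second-moment operator of $\Pi(\Psi\Psi^T)$ is $\mathcal G$, so the last factor equals $\operatorname{tr}(\mathcal B\mathcal G^+\mathcal B^*)$. Also, $\mathbb E_t\|(y-o)\Phi\|^2\lesssim(1+\mathbb E\|\mathbf b\|^2)(1+\|\mathbf u\|^2)$.

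c) Let $d=\|\mathbf u-\mathbf w_C^*\|_\infty$. By A2), $2\ell\le\gamma+d$. If entry $i$ is lifted, then $\gamma\le d+\ell$. Hence $\ell\le2d$ and $|v_i-u_i|\le4d$. Finally, $\|\mathbf w-\mathbf v\|^2=\epsilon\|\mathbf v\|^2\lesssim\epsilon(1+d^2)$. Q.E.D.

*Lemma 2:* Let $\mathbf u_1=0$, $\mathbf u_{t+1}=\mathbf u_t+\mathbf F_t/(\gamma t)$, and $X_t=\|\mathbf u_t-\mathbf w^*\|^2$, where $\|\mathbf w^*\|\le L$. Suppose that $A\succeq\gamma I$ and

$$\mathbb E_t\mathbf F_t=-A(\mathbf u_t-\mathbf w^*),\qquad \mathbb E_t\|\mathbf F_t\|^2\le L\,t\delta_t\,(1+X_t).$$

Suppose also that $t\delta_t$ is nondecreasing and $1/(Lt)\le\delta_t\le L/\sqrt t$. Then $X_t\to0$ almost surely, and $\mathbb EX_t\le K'\delta_t$, where $K'$ depends only on $L$ and $\gamma$.

*Proof:* With $K=L/\gamma^2$, expanding the square gives

$$\mathbb E_tX_{t+1}\le(1-2/t)X_t+K(\delta_t/t)(1+X_t).$$

Thus $(1+X_t)/\prod_{s<t}(1+K\delta_s/s)$ is a nonnegative supermartingale. The product converges, so $X_t$ converges almost surely and $\mathbb EX_t$ is bounded in terms of $L$ and $\gamma$.

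Choose $t_0\ge2$ with $KL/\sqrt{t_0}\le1/2$. Then choose $K'\ge2K$ such that $\mathbb EX_t\le K'\delta_t$ for $t\le t_0$. For $t\ge t_0$, induction gives

$$\mathbb EX_{t+1}\le\Big(1-\frac3{2t}\Big)K'\delta_t+\frac{K\delta_t}t\le\Big(1-\frac1t\Big)K'\delta_t\le K'\delta_{t+1}.$$

By Fatou's lemma, the almost sure limit is zero. Q.E.D.

*Lemma 3:* If $\mathbf H$ is nonsingular and $Y\ne0$, then $\mathbf w_C^*$ has no zero entry for almost every positive definite $C\in\mathcal S$.

*Proof:* Each entry is a rational function of $C$, so it suffices to show that none vanishes identically. Take $C$ diagonal and treat the diagonal entries $A_{ll}$ of $A_C$ as indeterminates. In Cramer's numerator for entry $i$, the monomial $\prod_{l\ne i}A_{ll}$ has coefficient $Y_i$. For $j\ne i$, the monomial $\prod_{l\ne i,j}A_{ll}$ has coefficient $-H_{ij}Y_j$. Since $H_{ij}>0$ and $Y\ne0$, one of these coefficients is nonzero. Q.E.D.

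*Lemma 4:* Let $\pi$ be a density on $\mathbb R^M$ with mean zero and covariance $C_0$, bounded away from zero on some ball. Let $\psi$ be a smooth probability density supported in that ball. For $C$ near $C_0$,

$$\pi_C=\pi+\tfrac12\sum\nolimits_{i,j}(C-C_0)_{ij}\,\partial_i\partial_j\psi$$

is a density with mean zero and covariance $C$. For $C,C'$ near $C_0$, the laws of $\mathbf a^T\mathbf b$ under $\pi_C$ and $\pi_{C'}$ satisfy (15) with $\Delta=C'-C$ and a constant depending on $\pi$ and $\psi$.

*Proof:* Near $C_0$ we have $\pi_C\ge\pi/2$. Integration by parts gives the total mass, the mean, and the covariance. For smooth bounded $f$, it also gives

$$\int f(\mathbf a^T\mathbf b)(\pi_C-\pi)\,d\mathbf b=\tfrac12\,\mathbf a^T(C-C_0)\mathbf a\int f''(\mathbf a^T\mathbf b)\,\psi\,d\mathbf b .$$

So the law of $\mathbf a^T\mathbf b$ depends on $C$ only through $\mathbf a^TC\mathbf a$. We may therefore replace $C$ by $C'-\tau I$, where $\tau=\mathbf a^T\Delta\mathbf a/\|\mathbf a\|^2$. By data processing and $\mathrm{KL}\le\chi^2$, the divergence is at most

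$$\frac{\tau^2}{2}\int\frac{(\sum_i\partial_i^2\psi)^2}{\pi}\,d\mathbf b,$$

where the integral is over the support of $\psi$ and is finite. Q.E.D.
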